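# Comparing Positive-Negative, Positive-Unlabeled, and Negative-Unlabeled Learning under Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Can *positive* (P) and *unlabeled* (U) data replace positive and *negative* (N) data? We study learners that scan their samples in a fixed order with bounded memory, on separable problems with a known class prior. For hyperplanes with small integer weights on $d$ sparse binary features, we determine the minimax risk in terms of the three sample sizes and the memory. The formula is tight up to subpolynomial factors, for subpolynomially many passes and $d$ at least polylogarithmic. With $n$ examples per labeled sample and $M$ bits, where $d\log n\lesssim M\le n$, PN learning has risk $d/n$. PU and NU learning have risk $\min\{\sqrt{d/n},d/M\}$, even with infinite U data. For arbitrary classes on $\{0,1\}^d$, we prove that a small-memory PU learner can polynomially beat the square-root rate at all priors only if P data alone give the rate $\mathrm{poly}(d)/n$. The lower bounds use no complexity assumption.

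## 1. Introduction

PU learning trains a binary classifier without labeled negatives (Denis, 1998; Elkan & Noto, 2008; du Plessis et al., 2014). Niu et al. (2016) asked when it outperforms PN learning. They compared square-root upper bounds for risk minimizers, and found that infinite U data almost always make the bound of PU or NU learning better than that of PN learning.

Upper bounds leave the actual risks undecided. On separable data, both PN and PU risk minimizers converge at rates near $1/n$ (Liu et al., 2002; Coudray et al., 2022; Mansouri & Ben-David, 2025). These PU minimizers have the whole sample at hand. In PN learning, the perceptron reaches a comparable rate while storing only its weights. We ask whether any PU learner can do so.

Our results concern separable data scanned in a fixed order.

- For sparse linear classification, we give the minimax risk for all sizes of the P, N and U samples, up to subpolynomial factors. The number of passes must be subpolynomial, and the memory must hold the weights. It is optimal to take the better of a perceptron and risk minimization on a stored subsample (Theorem 1).
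- For every class on a finite domain, a PU learner with infinite U data obeys a lower bound governed by a star number. Consequently, small-memory learners beat the square-root rate only on classes where U data are unnecessary, up to polynomial factors in the dimension (Theorem 2 and Corollary 3).
- The first tradeoff also holds for supervised learning with random label noise (Corollary 4).

The closest earlier lower bound is by Diakonikolas et al. (2023). They show that efficient statistical-query learners and low-degree tests cannot beat the square-root rate for margin halfspaces with label noise. Our learners may spend unlimited time on each example.

Our main lemma descends from the high-moment and truncation method of Raz (2017) and Garg et al. (2018). Garg et al. (2021) showed that the memory needed for noisy parities grows as the signal weakens; see also arXiv:2612.49123. Garg et al. (2019) and Lyu et al. (2023) extended the method to a small number of passes. Our truncation scheme loses only a factor $q$ in memory for $q$ passes. The hard instance is planted satisfiability with its low Fourier levels removed, in the spirit of quiet planting (Feldman et al., 2015).

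Section 2 describes the settings and Section 3 the learners. Section 4 states the main results. Section 5 gives the lemmas and comparisons, and Section 6 contains the proofs.

## 2. Problem Settings

Let $(X,Y)$ have label $Y=\pm1$ and known prior $\pi=\Pr(Y=+1)$. Write $p_+,p_-$ for the class-conditional laws and $p=\pi p_++(1-\pi)p_-$. Three independent i.i.d. samples, of sizes $n_+,n_-,n_{\rm u}$, are drawn from $p_+,p_-,p$. PN, PU and NU learning are the cases $n_{\rm u}=0$, $n_-=0$ and $n_+=0$. Let $n_{\rm med}$ be the median of the three sizes. The risk is $R(h)=\Pr(h(X)\ne Y)$.

**Learners.** Each sample is written on its own tape. A *$(q,M)$-learner* has a state of $M$ bits, which includes the head positions and the pass counts. Its state decides whether to read the next example of some tape, rewind a tape to its start, or halt. The new state is an arbitrary function of the old state and the example read.

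The learner makes at most $q$ passes over each tape. Its final state determines a classifier, which need not be linear. All these rules may depend on $\pi$, on the sample sizes, and on a random string that can be reread at no cost. By $n_{\rm u}=\infty$ we mean that they may also depend on $p$. Reshuffling between passes is not allowed.

**Sparse hyperplanes.** Let $n$ be a size parameter and $L=\lceil\log_2n\rceil$. Inputs are vectors $x\in\{0,1\}^d$ with at most $2L$ ones. Put $\phi(x)=(x,1)$ and
$$\mathcal G=\{x\mapsto\langle w,\phi(x)\rangle:\ w\in\mathbb Z^{d+1},\ \|w\|_\infty\le L\}.$$
A distribution is *separable* if $Y\langle w^*,\phi(X)\rangle\ge1$ almost surely for some such $w^*$. Then
$$\|w^*\|^2\max_x\|\phi(x)\|^2\le D:=(d+1)L^2(2L+1).$$
So $\mathcal G$ lies in a class of bounded hyperplanes of the kind studied by Niu et al. (2016).

## 3. Unbiased Updates and Risk Estimators

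We describe the learners that attain our upper bounds. None of them is new.

### 3.1. PN learning

Let $\hat y(x)=\operatorname{sign}\langle w,\phi(x)\rangle$ and $G(w)=\mathbb E[(Y-\hat y(X))\phi(X)]$. On a mistake, $Y-\hat y=2Y$. Hence
$$\langle G(w),w^*-w\rangle\ge2R(w).$$
Start from $w_1=0$ and set $w_{t+1}=w_t+\gamma\widehat G_t$, where $\widehat G_t$ is an unbiased estimate of $G(w_t)$ from fresh examples. Expanding $\|w_{T+1}-w^*\|^2\ge0$ gives
$$4\gamma\sum_{t\le T}\mathbb ER(w_t)\le\|w^*\|^2+\gamma^2\sum_{t\le T}\mathbb E\|\widehat G_t\|^2.\tag{1}$$
With one P and one N example, take
$$\widehat G=\pi(1-\hat y(x_+))\phi(x_+)-(1-\pi)(1+\hat y(x_-))\phi(x_-).$$
By convexity, $\mathbb E\|\widehat G\|^2\le4(2L+1)R(w)$. With $\gamma=1/(4L+2)$, (1) shows that a uniformly random iterate has expected risk at most $D/T$.

### 3.2. PU and NU learning

With one P and one U example, take
$$\widehat G=2\pi\phi(x_+)-(1+\hat y(x_{\rm u}))\phi(x_{\rm u}).$$
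Now $\|\widehat G\|^2\le16(2L+1)$. Optimizing $\gamma$ in (1) gives expected risk at most $2\sqrt{D/T}$. NU learning is symmetric. This is the noise-corrected perceptron of Bylander (1994), analyzed as in Diakonikolas et al. (2023).

In all three settings, each coordinate of $w_t/\gamma$ equals $i\pi+j$ for integers $i,j=O(T)$. Thus $O(dL)$ bits suffice.

### 3.3. Storing a subsample

Store $T$ examples each of P and U, using $O(TL^2)$ bits. Over the classifiers $h=\operatorname{sign}g$ with $g\in\mathcal G$, minimize the unbiased estimator of du Plessis et al. (2014),
$$\widehat R(h)=\frac1T\sum_{t\le T}\Big(2\pi\mathbf 1\{h(x_{+,t})=-1\}+\mathbf 1\{h(x_{{\rm u},t})=+1\}\Big)-\pi .$$
Let $h^*$ be the target. Then $\widehat R(h)-\widehat R(h^*)$ averages i.i.d. terms bounded by $3$, with mean $R(h)$ and second moment at most $10R(h)$. By Bernstein's inequality, it is nonpositive with probability $e^{-\Omega(TR(h))}$. A union bound gives expected risk $O(\log|\mathcal G|/T)=O(d\log L/T)$. NU learning is again symmetric. We do not claim that this minimization takes polynomial time.

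## 4. Main Results

With the convention $d/0=\infty$, define
$$\mathcal E(b)=\min\left\{1,\ \frac d{\min(n_+,n_-)},\ \sqrt{\frac d{n_{\rm med}}},\ \frac d{\min(b,n_{\rm med})}\right\}.\tag{2}$$

**Theorem 1 (Main result 1).** *Fix $\pi\in(0,1)$ and let $n$ be large. Assume $L^4\le d\le n$ and $n_+,n_-\le n$, and either $n_{\rm u}\le n$ or $n_{\rm u}=\infty$.*

*(a) Every $(q,M)$-learner has expected risk at least $n^{-o(1)}\mathcal E(qM)$ on some separable distribution with prior $\pi$. The $o(1)$ term depends only on $n$ and $\pi$.*

*(b) For an absolute constant $C$, if $M\ge CdL$, some $(1,M)$-learner has expected risk at most $CL^3\mathcal E(M)$ on every separable distribution with prior $\pi$.*

The two parts match when $q=n^{o(1)}$. With infinite U data and no N data, reaching risk $\varepsilon$ thus takes about $d/\varepsilon^2$ positives or about $d/\varepsilon$ bits. The latter is enough to store an entire sample of the statistically optimal size. Polynomially less memory gives no polynomial gain over the perceptron.

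Next let $\mathcal H$ be any class of classifiers on a finite domain $\mathcal X$. A distribution is *realizable* if some $h\in\mathcal H$ has zero risk. Let $\mathfrak s(\mathcal H)$ be the largest $s$ for which there are points $x_1,\dots,x_s$ and classifiers $h_1,\dots,h_s\in\mathcal H$ with $h_i(x_j)=-1$ exactly when $i=j$. This is the one-centered star number of Hanneke (2024).

**Theorem 2 (Main result 2).** *There is an absolute constant $c_0>0$ with the following property. Let $n_-=0$ and $n_{\rm u}=\infty$, and let $b$ be an integer with $qM\le b\le c_0\min\{\mathfrak s(\mathcal H),n_+\}$. For every $(q,M)$-learner, there are a prior and a realizable distribution with that prior on which its expected risk is at least*
$$c_0\min\left\{\frac{\mathfrak s(\mathcal H)}{b\,n_+},\ \frac1{\sqrt{b\,n_+}}\right\}.$$

**Corollary 3.** *Let $\mathcal H_d$ be classes on $\{0,1\}^d$. The following are equivalent, where the bounds on expected risk must hold for all $n_+\ge1$ and all realizable distributions.*

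1. *For some $\delta\in(0,1/2]$, a PU learner with infinite U data and $qM\le\mathrm{poly}(d)\,n_+^\delta$ has risk at most $\mathrm{poly}(d)\,n_+^{-1/2-\delta}$.*
2. *$\mathfrak s(\mathcal H_d)\le\mathrm{poly}(d)$.*
3. *A one-pass learner with $\mathrm{poly}(d)+O(\log n_+)$ bits and P data only has risk at most $\mathrm{poly}(d)/n_+$.*

*The learner in 3 can be chosen to tolerate selection bias. If its examples follow a law $\tilde p$ supported on the positives of the target, with $p_+\le\Lambda\tilde p$, its risk is at most $\Lambda\,\mathrm{poly}(d)/n_+$.*

**Corollary 4.** *Fix a known $\eta\in(0,1/2)$, let $n$ be large, and let $L^4\le d\le n$. Suppose one tape holds $n$ examples from a separable distribution, with each label flipped independently with probability $\eta$. Every $(q,M)$-learner has worst-case expected risk, against the clean labels, at least*
$$n^{-o(1)}\min\{\sqrt{d/n},\ d/\min(qM,n)\}.$$
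*For $q=1$ and $M\ge CdL$, this minimum is attained up to a factor $O_\eta(L^3)$.*

## 5. Technical Details: Comparisons based on Lower Bounds

### 5.1. Many passes

Let the secret $c$ be uniform on a finite set. Let $\mu$ be a distribution on a finite set $\Omega$, and let $\mu_c=(1+\Delta_c)\mu$ be distributions with $|\Delta_c|\le1$.

A *program* reads $X_1,\dots,X_n$ in order, $q$ times. It has a fixed initial state, and a deterministic update $\{0,1\}^M\times\Omega\to\{0,1\}^M$ for each pass and position. Under $P_1$, the examples are i.i.d. from $\mu_c$. Under $P_0$, they are i.i.d. from $\mu$ and independent of $c$.

**Lemma 5.** *Let $A,k\ge1$. Suppose that every $f$ with $0\le f\le A^5$ and $\mathbb E_cf\le1$ satisfies*
$$\mathbb E_{x\sim\mu}\big(1+\mathbb E_c[f(c)\Delta_c(x)]\big)^k\le1+1/n,\tag{3}$$
*and that*
$$e\,4^{qM}(2/A)^k\le A^{-4}.\tag{4}$$
*Then every event $\mathcal A$ determined by $c$ and the final state satisfies*
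$$P_1(\mathcal A)\le A\,P_0(\mathcal A)+2qn^2/A.$$

### 5.2. A hidden negative region

Let $\Omega=([m]\times\{\pm1\})^\ell$, with $\mu$ uniform, and let $c\in\{\pm1\}^{\ell\times m}$. For $x=(j_i,\sigma_i)_{i\le\ell}$, put $z_i=\sigma_ic_{i,j_i}$ and $z_S=\prod_{i\in S}z_i$. Define
$$O_c=\{x:z_1=\dots=z_\ell=1\},\qquad\epsilon=\mu(O_c)=2^{-\ell}.$$
Let $\kappa_c$ and $\bar\mu_c$ be $\mu$ conditioned on $O_c$ and on its complement, respectively.

Encode $x$ by its $\ell$ active features $(i,j_i,\sigma_i)$ among $2\ell m$ features. Call an input positive if some active feature $(i,j,\sigma)$ has $\sigma\ne c_{i,j}$. This disjunction is represented in $\mathcal G$ by weights in $\{0,2\}$ and bias $-1$. It is negative on $O_c$ and on the zero vector, and positive on the rest of $\Omega$.

The low Fourier levels of $\bar\mu_c$ reveal $c$ slowly. We remove them. For an integer $r$, let $B_0=\sum_{j\le r}\binom\ell j$ and
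$$\Delta_c=\frac{\epsilon\sum_{|S|\le r}z_S-\mathbf 1_{O_c}}{1-\epsilon B_0}=-\frac{\epsilon}{1-\epsilon B_0}\sum_{|S|>r}z_S.\tag{5}$$

**Lemma 6.** *Let $2\epsilon B_0\le\beta\le1/2$ and $1\le H\le m$.*

1. *$\mu_c=(1+\Delta_c)\mu$ is a distribution that vanishes on $O_c$, and $|\Delta_c|\le\beta$ outside $O_c$.*
2. *Both $\mathrm{KL}(\mu_c\|\bar\mu_c)$ and $\mathrm{KL}(\bar\mu_c\|\mu_c)$ are at most $8\beta^2$.*
3. *For $A=e^H$ and $k=1/\beta$, the left side of (3) is at most $1+e^{10}(H/m)^r$.*

### 5.3. Comparisons

We assume the conditions of Theorem 1, including $M\ge CdL$.

**Comparison 1 (proportional samples).** Let $n_+,n_-=\Theta(n)$ and $qM\le n^{1-\delta}$ for a fixed $\delta>0$. PN learning has risk $O(L^3d/n)$. Even with $n_{\rm u}=\infty$, the minimax risks of both PU and NU learning are larger by a factor of at least $n^{\delta/2-o(1)}$.

This is the regime where the bounds of Niu et al. (2016) favor one of PU and NU learning. Their theorems remain correct as statements about bounds, but the order does not carry over to these risks. □

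**Comparison 2 (scarce negatives).** Let $d\le n_-\le n_+$ and $q=n^{o(1)}$, and put $n_0=\min(n_+,n_{\rm u})$. Up to a factor $n^{\pm o(1)}$, the ratio of the PU minimax risk to the PN minimax risk is
$$\min\left\{\frac{n_-}d,\ \frac{n_-}{\sqrt{d\,n_0}},\ \frac{n_-}{\min(M,n_0)}\right\}.$$
So PU learning wins by a polynomial factor exactly when $n_0$ polynomially exceeds $n_-^2/d$, or both $n_0$ and $M$ polynomially exceed $n_-$. □

**Comparison 3 (all three samples).** The value of (2) is the smallest of the three values obtained by deleting one sample. Combining P, N and U data therefore gains at most a factor $n^{o(1)}$ over the best pair when $q=n^{o(1)}$. □

## 6. Proofs

### Proof of Lemma 5

Write $P_c$ for $P_1$ conditioned on $c$.

*Step 1: alarms for one pass.* Consider any one-pass program started at time $t$ in a fixed state $z$. Let $Z_i$ be its state after reading $X_i$. Set $a_t=1$. For $i>t$ and states $v$ with $P_0(Z_i=v)>0$, define
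$$b_i(v,c)=\mathbb E_0\big[a_{i-1}(Z_{i-1},c)(1+\Delta_c(X_i))\mid Z_i=v\big],\qquad a_i=\min\{b_i,A\},$$
where $c$ is held fixed. Other states have probability zero under every $P_c$.

Under $P_c$, let an *alarm* ring at time $i$ with probability $1-a_i(Z_i,c)/b_i(Z_i,c)$, using a fresh coin. It does not ring if $b_i=0$. Induction on $i$ gives
$$P_c(Z_i=v,\text{ silent before }i)=b_i(v,c)\,P_0(Z_i=v).$$
Put $S_v=\{c:b_i(v,c)>A\}$. Since $b_i\le2A$, we have $b_i-a_i\le A\mathbf 1\{c\in S_v\}$. Therefore
$$P_c(Z_i=v,\text{ silent through }i)\le A\,P_0(Z_i=v),\tag{6}$$
$$P_c(Z_i=v,\text{ first ring at }i)\le A\,\mathbf 1\{c\in S_v\}\,P_0(Z_i=v).\tag{7}$$

*Step 2: large sets $S_v$ are rare.* Fix a set $S$ of secrets with measure $\nu\ge A^{-4}$. Let $\bar a_i,\bar b_i$ be the averages of $a_i(Z_i,\cdot),b_i(Z_i,\cdot)$ over $S$. The function
$$f=\frac{a_{i-1}(Z_{i-1},\cdot)\,\mathbf 1_S}{\nu\,(1+\bar a_{i-1})}$$
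is independent of $X_i$ under $P_0$. It satisfies $0\le f\le A^5$ and $\mathbb E_cf\le1$. Moreover,
$$1+\bar b_i=\mathbb E_0\big[(1+\bar a_{i-1})(1+\mathbb E_c[f\Delta_c(X_i)])\mid Z_i\big].$$
Jensen's inequality and (3) give
$$\mathbb E_0(1+\bar b_i)^k\le(1+1/n)\,\mathbb E_0(1+\bar a_{i-1})^k.$$
As $\bar a_i\le\bar b_i$ and $\bar a_t=1$, we obtain $\mathbb E_0(1+\bar b_i)^k\le e2^k$.

Call the pair $(z,v)$ *crowded* if $S_v$ has measure at least $A^{-4}$. For such a pair, take $S=S_v$. Then $\bar b_i>A$ on the event $Z_i=v$, so
$$P_0(Z_i=v)\le e(2/A)^k.\tag{8}$$

*Step 3: several passes.* Return to the $q$-pass program. Let $Z_i^j$ be the tuple of the states of passes $1,\dots,j$ at position $i$. This tuple is updated by a one-pass program, which we call *level $j$*. Its initial value is $Z_0^j=(u_0,\dots,u_{j-1})$. Here $u_0$ is the initial state and $u_h$ is the final state of pass $h$.

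For every $j\le q$ and $0\le t<n$, attach an alarm $(j,t)$ to the run. It is the alarm of Step 1 for level $j$, started at time $t$ from $Z_t^j$. Different alarms use independent coins.

The starting tuple depends on all the examples, so we cannot apply Step 1 directly. Fix instead values $z_0=(u_0,\dots,u_{j-1})$, $z$ and $v$, and times $t<i$. The event
$$F=\{Z_0^j=z_0,\ Z_t^j=z,\ Z_i^j=v\}$$
is the intersection of three events:

- (i) level $j$ moves from $z_0$ to $z$ on $X_1,\dots,X_t$;
- (ii) level $j$ moves from $z$ to $v$ on $X_{t+1},\dots,X_i$;
- (iii) level $j-1$ moves from the first $j-1$ entries of $v$ to $(u_1,\dots,u_{j-1})$ on $X_{i+1},\dots,X_n$.

Indeed, by induction over the passes, these events force $u_1,\dots,u_{j-1}$ to be the true final states. Event (iii) is vacuous if $j=1$. The three events use disjoint examples, so they are independent under $P_0$ and under each $P_c$.

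Order the alarms lexicographically. Suppose that $(j,t)$ is the first alarm in this order that ever rings, and that it first rings at time $i$. Then three things hold on $F$:

- alarm $(j,0)$ is silent during segment (i);
- alarm $(j,t)$ first rings at the end of segment (ii);
- alarm $(j-1,i)$ is silent during segment (iii).

We drop the first condition if $t=0$, and the third if $j=1$ or $i=n$. With $z_0,z,v$ fixed, each condition involves only the examples of its segment and its own coins. Apply (6), (7) and (6) to the three segments. The $P_c$-probability of $F$ together with these conditions is at most
$$A^3\,\mathbf 1\{c\in S_v\}\,P_0(F),$$
where $S_v$ refers to level $j$ started from $z$ at time $t$.

Now average over $c$ and sum over $z_0,z,v$. Pairs $(z,v)$ that are not crowded contribute at most $A^3A^{-4}$. For a crowded pair, $\sum_{z_0}P_0(F)$ is at most the $P_0$-probability of (ii), which is bounded by (8). There are at most $4^{qM}$ pairs. By (4), crowded pairs also contribute at most $A^3A^{-4}$.

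There are at most $qn^2$ triples $(j,t,i)$. Hence some alarm rings with $P_1$-probability at most $2qn^2/A$.

Finally, the passes end in $u_1,\dots,u_q$ exactly when level $q$ moves from $(u_0,\dots,u_{q-1})$ to $(u_1,\dots,u_q)$. By (6), the $P_c$-probability of this with alarm $(q,0)$ silent is at most $A$ times its $P_0$-probability. Summing over the outcomes in $\mathcal A$ and averaging over $c$ completes the proof. □

### Proof of Lemma 6

The two expressions in (5) agree because $\mathbf 1_{O_c}=\epsilon\sum_Sz_S$. The second shows that $\mathbb E_\mu\Delta_c=0$. The first equals $-1$ on $O_c$. Elsewhere its absolute value is at most $\epsilon B_0/(1-\epsilon B_0)\le\beta$. This proves 1.

Outside $O_c$, the densities $1+\Delta_c$ and $1/(1-\epsilon)$ are at least $1/2$ and differ by at most $2\beta$. Both distributions vanish on $O_c$. Bounding KL by $\chi^2$ proves 2.

For 3, let $\xi(x)=\mathbb E_c[f(c)\Delta_c(x)]$. Then $\mathbb E_\mu\xi=0$ and $k\xi\le1$. Since $e^u\le1+u+u^2$ for all $u\le1$,
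$$\mathbb E(1+\xi)^k\le\mathbb Ee^{k\xi}\le1+k^2\,\mathbb E\xi^2.$$
Let $\hat f$ denote the Fourier coefficients of $f$ on the cube of secrets. We have
$$\mathbb E_c[fz_S]=\hat f(\{(i,j_i):i\in S\})\prod_{i\in S}\sigma_i .$$
These functions of $x$ are orthogonal for distinct $S$. A given set $T$ of coordinates arises from at most one $S$, and then with probability at most $m^{-|T|}$. Since $\epsilon/(1-\epsilon B_0)\le\beta$,
$$k^2\,\mathbb E\xi^2\le\sum_{|T|>r}m^{-|T|}\hat f(T)^2\le(H/m)^r\sum_TH^{-|T|}\hat f(T)^2.$$
The hypercontractive inequality states that $\sum_T\rho^{|T|}\hat f(T)^2\le\|f\|_{1+\rho}^2$ for $0\le\rho\le1$ (Bonami, 1970). With $\rho=1/H$, we have $\mathbb Ef^{1+\rho}\le A^{5\rho}=e^5$. So the last sum is at most $e^{10}$. □

### Proof of Theorem 1

For (b), use whichever learner of Section 3 has the best bound. Section 3.1 uses $T=\min(n_+,n_-)$. If U is one of the two largest samples, Section 3.2 uses $T=n_{\rm med}$, and Section 3.3 uses $T=\min\{n_{\rm med},\Theta(M/L^2)\}$. Otherwise $n_{\rm med}=\min(n_+,n_-)$, and Section 3.1 suffices. If $n_{\rm u}=\infty$, the learner samples from $p$ itself.

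For (a), we may assume $n_-\le n_+$, because $\mathcal G$ is closed under negation. Write $\mathcal E=\mathcal E(qM)$, so that $1/n\le\mathcal E\le1$.

*Parameters.* Set
$$m=\Big\lfloor\frac d{4L}\Big\rfloor,\quad H=\frac m{8L},\quad A=e^H,\quad r=\Big\lceil\frac{2L}{\log_2L}\Big\rceil,\quad B=\Big(\frac{2eL}r\Big)^r.$$
Then $H\ge d/(40L^2)\ge L^2/40$ and $1\le B\le(e\log_2L)^r=n^{o(1)}$. For $\ell\le2L$, the construction of Section 5.2 fits in $d$ features and has $B_0\le B$.

We distinguish four cases. In each, $c$ is uniform and
$$p_-=t\kappa_c+(1-t)\delta_0,$$
where $\delta_0$ is the point mass at the zero vector. The last column below is used in a reference experiment.

| Case | Conditions | $p_+$ | Reference law of P |
|---|---|---|---|
| 1 | $qM\le n_{\rm med}$, $n_+\le n_{\rm u}$ | $\bar\mu_c$ | $\mu_c$ |
| 2 | $qM\le n_{\rm med}$, $n_+>n_{\rm u}$ | $\mu_c$ | $\mu_c$ |
| 3 | $qM>n_{\rm med}$, $n_+\le n_{\rm u}$ | $\bar\mu_c$ | $\mu$ |
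| 4 | $qM>n_{\rm med}$, $n_+>n_{\rm u}$ | $\bar\mu_c$ | $\mu$ |

In Cases 1–3, let $\epsilon=2^{-\ell}$ be the largest power of two not exceeding $\mathcal E/(BL^4)$. Put
$$\beta=2\epsilon B,\qquad t=\frac{\pi\epsilon}{(1-\pi)(1-\epsilon)}.$$
For large $n$, we have $\ell\le2L$, and Lemma 6 applies. In Case 4, take $\ell=2L$ and $t=\mathcal E/L^4$. In all cases the distribution is separable, and
$$n^{-o(1)}\mathcal E\le t\le O_\pi(\mathcal E/L^4).$$

*The success event.* Let $W$ be the set that the learner labels negative. Define
$$\mathcal A=\{\kappa_c(W)\ge\mu(W)+1/2\}.$$
Suppose $\mathcal A$ fails. If $\mu(W)\le1/4$, then $\kappa_c(W)<3/4$, and the risk is at least $(1-\pi)t/4$. If $\mu(W)>1/4$, the risk is at least $\pi(1/4-\epsilon)/2\ge\pi/16$. So it suffices to show that $\Pr(\mathcal A)=o(1)$.

For fixed $W$, the function $c\mapsto\kappa_c(W)$ has mean $\mu(W)$. Changing one of its $\ell m$ arguments changes it by at most $1/m$. By the bounded-differences inequality (McDiarmid, 1989), whenever $W$ is independent of $c$,
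$$\Pr(\mathcal A)\le e^{-m/(2\ell)}\le A^{-2}.\tag{9}$$

*The reference experiment.* Under $Q$, draw P from the law in the table. Draw N from $p_-^0=t\mu+(1-t)\delta_0$, and draw U from $p^0=\pi\mu+(1-\pi)p_-^0$. In Cases 1 and 3, our choice of $t$ gives $p=p^0$ for every $c$. This covers $n_{\rm u}=\infty$, which occurs only in those cases.

In Cases 3 and 4, all reference data are independent of $c$. So $Q(\mathcal A)\le A^{-2}$ by (9).

In Cases 1 and 2, fix the random string and the reference N and U samples. They are independent of $c$ and of the P sample. The learner becomes a program on the P tape, which we pad to length $n$. At a given pass and position, the program is idle unless the learner is waiting for that example. In that case it runs the learner until the next P request or until it halts.

We check Lemma 5 with $k=1/\beta\ge L^4/(2\mathcal E)$. Condition (3) follows from Lemma 6, since
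$$e^{10}(H/m)^r\le e^{10}L^{-r}\le e^{10}n^{-2}\le1/n.$$
Condition (4) reads $1+qM\ln4+k\ln2+4H\le kH$. It holds for large $n$, because $H\ge L^2/40$ and $k\ge L^4/2$, and because $\mathcal E\le d/(qM)$ gives $kH\ge L^2qM/80$.

Also $q\le n$. Lemma 5 and (9) give $Q(\mathcal A)\le(1+2n^3)/A$. Hence, in all four cases,
$$Q(\mathcal A)\le e^{-H/2}.\tag{10}$$

*Returning to the real data.* We bound the KL divergence of the real experiment from $Q$. The N sample contributes $n_-t\ln(1/\epsilon)=O_\pi(d/L^3)$, since $n_-\mathcal E\le d$. The remaining contributions are as follows.

- **Case 1.** Here $n_+=n_{\rm med}$. The P sample contributes at most $8n_{\rm med}\beta^2\le32d/L^8$, since $n_{\rm med}\mathcal E^2\le d$.
- **Case 2.** Here $n_{\rm u}\le n_{\rm med}$, $p=\pi\mu_c+(1-\pi)p_-$ and $p^0=\pi\bar\mu_c+(1-\pi)p_-$. By joint convexity, U contributes at most $8n_{\rm med}\beta^2$.
- **Case 3.** Here $n_+=n_{\rm med}$ and $n_{\rm med}\mathcal E\le d$. The P sample contributes at most $2n_+\epsilon\le2d/L^4$.
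- **Case 4.** Here $n_{\rm u}\le n_{\rm med}$ and $n_{\rm med}\mathcal E\le d$. By joint convexity, P and U together contribute at most $4n\cdot4^{-L}+2Ln_{\rm u}t=O(d/L^3)$.

The total divergence is thus $o(H)$. Data processing for the indicator of $\mathcal A$ gives
$$\Pr(\mathcal A)\ln\frac1{Q(\mathcal A)}\le\mathrm{KL}+\ln2.$$
By (10), $\Pr(\mathcal A)=o(1)$. The risk bound therefore holds on average over $c$, and hence for some $c$. □

### Proof of Theorem 2

We use the cut-and-paste method of communication complexity (Bar-Yossef et al., 2004). Dagan & Shamir (2018) use communication bounds in a similar way for detection with bounded memory.

Take $c_0$ small, and set
$$N=\min\{\mathfrak s(\mathcal H)-1,\lfloor\sqrt{bn_+}\rfloor\},\qquad T=\Big\lfloor\frac N{100b}\Big\rfloor\ge1,\qquad\epsilon=\frac T{100n_+}.$$
Then $N\epsilon\le1/2$. Choose star points $x_0,\dots,x_N$ with their classifiers $h_0,\dots,h_N$. Give mass $\epsilon$ to each of $x_1,\dots,x_N$, and the remaining mass to $x_0$. The target is $h_c$, with $c$ uniform on $[N]$. Neither $p$ nor $\pi=1-\epsilon$ depends on $c$. Risk below $\epsilon$ requires identifying $c$.

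Generate the P tape in $T$ independent blocks. In each block, every point $x\ne x_c$ occurs a Poisson number of times with mean $p(x)(\ln2)/\epsilon$, and the order is random. The concatenation is an i.i.d. sequence from $p_+$. Its length is Poisson with mean at least $34n_+$. By Chebyshev's inequality, it is shorter than $n_+$ with probability below $0.04$.

Let $V_{t,i}=+1$ if $x_i$ is absent from block $t$, and $V_{t,i}=-1$ otherwise. In the null experiment, where no point is removed, these signs are independent and uniform. Removing $x_c$ is the same as conditioning on $V_{t,c}=+1$ for all $t$.

Each block can be generated from its signs and independent randomness. Fix that randomness and the learner's random string. Let $\Pi$ list the learner's states after each block in each pass. It has at most $Tb$ bits. The set of signs producing a given $\Pi$ is a product over blocks, so the blocks are independent given $\Pi$.

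All expectations below are under the null. Put $\delta_{t,i}=\mathbb E[V_{t,i}\mid\Pi]$. Pinsker's inequality and the independence of the signs give
$$\sum_{t,i}\mathbb E\delta_{t,i}^2\le2\sum_{t,i}I(V_{t,i};\Pi)\le2I(V;\Pi)\le2Tb\le N/50.$$
Define $u_i,v_i\ge0$ by
$$u_i^2=\prod_t(1+\delta_{t,i}),\qquad v_i^2=\prod_t(1-\delta_{t,i}).$$
These are the likelihood ratios of $\Pi$ when column $i$ is forced to be all $+1$ or all $-1$. Both have mean one. Also
$$1-\sum_t\delta_{t,i}^2\le u_iv_i\le1.$$
Averaging over $i$ as well, we get $\mathbb E(1-u_iv_i)\le0.02$ and $\mathbb E(u_i-v_i)^2\le0.04$. By Cauchy–Schwarz,
$$\mathbb E|u_i^2-1|\le\mathbb E\,u_i|u_i-v_i|+\mathbb E(1-u_iv_i)\le0.22.$$
So the law of $\Pi$ given $c$ is, on average, within total variation $0.11$ of its null law. The learner identifies $c$ with probability at most $1/N+0.11+0.04<1/2$. Its expected risk is at least $\epsilon/2=\Omega(N/(bn_+))$, as claimed. □

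### Proof of Corollary 3

For $2\Rightarrow3$, use the classical closure rule (Natarajan, 1987; Hanneke, 2024). It labels $x$ positive if every $h\in\mathcal H_d$ that is positive on the sample is positive at $x$. It makes no false positives.

The learner stores an irredundant subset of the sample with the same consistent classifiers. Such a subset is a star, so $O(\mathfrak sd+\log n_+)$ bits suffice. Among $n_++1$ positives, those misclassified by the rule trained on the others also form a star. By exchangeability, the expected error under the sampling law is at most $\mathfrak s/(n_++1)$. This also proves the claim about selection bias.

The implication $3\Rightarrow1$ holds with $\delta=1/2$.

For $1\Rightarrow2$, let $K\ge1$ be a polynomial in $d$ that bounds both polynomial factors. Take $n_+=\lceil(C'K)^{3/\delta}\rceil$ and $b=\lceil Kn_+^\delta\rceil$, for a large constant $C'$. Then $b\le c_0n_+$ and
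$$c_0/\sqrt{bn_+}>Kn_+^{-1/2-\delta}.$$
If $\mathfrak s\ge n_+$, this contradicts Theorem 2. Hence $\mathfrak s<n_+=\mathrm{poly}(d)$. □

### Proof of Corollary 4

Use Cases 1 and 3 of the proof of Theorem 1, with $n_+=n$, $n_-=0$, $n_{\rm u}=\infty$ and $\pi=1/2$. Put $\theta=\eta/(1-\eta)$. Consider the marginal whose density relative to $\mu$ is proportional to $1$ outside $O_c$ and to $\theta$ on $O_c$. Before normalization, the inputs with noisy labels $-1$ and $+1$ have measures
$$\eta\,\mu\qquad\text{and}\qquad\theta\eta\,\mu+(1-\eta-\theta\eta)(1-\epsilon)\,\bar\mu_c.$$
The coefficients are nonnegative and do not depend on $c$. So each P example can be turned into a noisy example using the random string, in the same way in every pass.

The proof of Theorem 1 now gives $\Pr(\mathcal A)=o(1)$. The new marginal has density at least $\theta$ relative to $\mu$. When $\mathcal A$ fails, the risk is therefore at least $\theta\epsilon/4$ for large $n$. This is the lower bound.

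For the upper bound, use $\widehat G=(\tilde y/(1-2\eta)-\hat y(x))\phi(x)$ in (1), where $\tilde y$ is the noisy label. Alternatively, minimize the noisy empirical error on a stored subsample. The loss differences have mean $(1-2\eta)R(h)$ and second moment $R(h)$, so the argument of Section 3.3 applies. □

## 7. Conclusions

For separable sparse hyperplanes scanned in a few fixed-order passes, (2) compares PN, PU and NU learning by their minimax risks. Labeled data from both classes give a fast rate with little more memory than the model needs. Replacing either class by unlabeled data costs quadratically more accuracy-dependent data, $d/\varepsilon^2$ in place of $d/\varepsilon$, or else the memory to store the sample. For general classes, small-memory PU learners escape the square-root rate only where positives alone suffice.

Three questions remain open. Our bounds do not cover reshuffled passes or random access. They do not resolve constant or subpolynomial factors. Finally, dense inputs cost more to store, so for them the lower bound holds but its memory term need not be tight.
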